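\documentclass{elsarticle}

\usepackage{amsmath,amssymb,amsthm,geometry}
\usepackage{algorithm,algpseudocode}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\uw}{\mathrm{uw}}
\newcommand{\tol}{\mathrm{tol}}
\DeclareMathOperator{\diag}{diag}

\begin{document}
\begin{frontmatter}

\title{On the global optimality and the breakdown point of \\ maximum entropy least-squares spline approximation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We consider bivariate spline fitting by weighted least squares, with the weights that have maximum entropy among those producing a prescribed mean squared error. This nonconvex problem is solved in practice by continuation from ordinary least squares. We prove that the continuation path consists of the unique global solutions of the problem down to a constant multiple of the noise level, and that it recovers the underlying surface to that accuracy in the maximum norm. The constants depend neither on the number of control points nor on the size of the outliers. The result holds with high probability for any proportion of outliers below one half, whatever their distribution, provided that this distribution varies slowly across the mesh and that each cell contains at least logarithmically many points. The value one half is optimal. For scalar data with uniform clutter, or any clutter unimodal about the surface, every proportion below one is tolerated. A small additional fraction of the data may be altered adversarially.

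The same accuracy is attained by a logarithmic number of linear least-squares solves, with a stopping rule that needs neither the noise level nor a target error. Examples show that slow variation cannot be dropped, and that the result on clutter fails if the exponential weights are replaced by power-law weights.
\end{abstract}

\end{frontmatter}

\section{Introduction}
\label{sec_intro}

Fitting a spline to a point cloud or an image by Ordinary Least Squares (OLS) costs one banded linear solve, but a single wrong value can displace the result arbitrarily. Most robust alternatives keep the linear solver and change the weights. If distant points are to lose their influence altogether, the underlying optimization problem becomes nonconvex, and one has to ask which of its stationary points is being computed.

The method of Maximum Entropy Weighted Least Squares (MEWLS) was introduced by Giordano and Iavernaro \cite{GI21} and applied to spline curves in \cite{BGIR24}. Amodio, Brugnano and Iavernaro \cite{ABI25} extended it to spline surfaces. One prescribes the weighted Mean Squared Error (MSE), maximizes the entropy of the weights, and lowers the prescribed value gradually, starting from the OLS fit. A formulation with objective and constraint exchanged appears in \cite{OZS}. In \cite{ABI25} it is proved that a branch of stationary points exists, and that a Gauss--Seidel iteration converges to it locally, when the MSE is close to its OLS value. Outliers, however, are rejected far from that value: the experiments in \cite{ABI25} reduce the MSE by factors up to $1000$. The behavior of the branch in that range and the choice of the final MSE are left open there.

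The MEWLS weights are those of the Welsch loss \cite{DW78} with a decreasing scale. The continuation is therefore a form of graduated non-convexity \cite{BZ87,YATC20} and, for a constant model, of annealed mean shift \cite{SBH07}. The closest recovery guarantee that we know is due to Mukhoty, Dey and Kar \cite{MDK23}. For linear regression with sub-Gaussian covariates, they show that annealed Gaussian weights tolerate a fraction $0.18$ of adversarial values at positions chosen independently of the data, and $0.0036$ at adversarial positions. For the estimation of a mean they obtain $0.26$. Hammouda, Ndaoud and Seghouane \cite{HNS} analyze the Welsch estimator at a fixed scale, starting from a least absolute deviations fit. The assumptions on the covariates in these papers do not hold uniformly for B-splines under mesh refinement. Mean-square rates for robust splines, as opposed to guarantees for an algorithm, can be found in \cite{KVA}.

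In this work, we prove that the MEWLS continuation finds the global optimum, that this optimum approximates the true surface, and that this remains so up to the largest proportion of outliers that any method could tolerate. For outliers with an arbitrary, slowly varying distribution, that proportion is $1/2$. For uniform clutter, which is the contamination used in the first experiment of \cite{ABI25}, it is $1$. We also bound the spectral radius of the Gauss--Seidel iteration along the whole path, compare the result with the OLS fit of the clean data, and give a data-driven stopping rule.

Such thresholds are known for other algorithms. Kane, Karmalkar and Price \cite{KKP17} reach $1/2$ for polynomials, even with adversarial values, by means of medians and linear programming. Hard thresholding goes beyond $1/2$ in linear regression when the corruptions are independent of the covariates \cite{SBRJ19}. To our knowledge, neither the thresholds nor global optimality had been established for a nonconvex spline fit continued from OLS.

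Near these thresholds the outliers are not a small perturbation of the clean problem. Our proof first solves the problem at a single point, at all scales and without any smallness assumption. It then transfers the solution to splines through an inequality that holds cell by cell, so that no constant depends on the number of cells.

Section \ref{sec_model} recalls the method and describes the data. Section \ref{sec_results} contains the algorithm, the main theorem and its proof. Section \ref{sec_examples} shows by examples that the hypotheses are needed, and Section \ref{sec_appl} specializes the theorem to point clouds and images. Section \ref{sec_concl} discusses what remains open.

\section{Maximum entropy spline approximation of contaminated data}
\label{sec_model}

Let $B_j$, $j=(j_1,j_2)$, be the $n=n_1n_2$ tensor-product B-splines of degree $d$ on $\Omega=[0,1]^2$, with simple interior knots. They are nonnegative and sum to one. Each is supported on at most $(d+1)^2$ cells of the mesh, and $B_jB_l=0$ if $|j-l|_\infty>d$. For a cell $K$, let $J_K$ index the $(d+1)^2$ B-splines that are active on $K$. We identify an element of
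$$
V=\Big\{f=\sum_j f_jB_j : \ f_j\in\RR^s\Big\}
$$
with its control points and, with $|\cdot|$ the Euclidean norm, we set
$$
\|f\|=\max_j|f_j|,\qquad \|f\|_K=\max_{j\in J_K}|f_j|.
$$
Then $|f(x)|\le\|f\|_K$ on $K$. Matrices acting on control points carry the norm induced by $\|\cdot\|$.

The data are $(x_i,Q_i)\in\Omega\times\RR^s$, $i=1,\dots,m$. The cells are taken to be disjoint, $I_K$ indexes the sites in $K$, and $N=\max_K\#I_K$. Our only assumption on the sites is that, for some $\Lambda\ge1$,
\begin{equation}
\label{stab}
\frac1N\sum_{i\in I_K}|f(x_i)|^2\ge\frac1\Lambda\|f\|_K^2\qquad\text{for all } f\in V \text{ and all } K.
\end{equation}
Taking $f$ constant shows that $\#I_K\ge N/\Lambda$. By equivalence of norms on polynomials, \eqref{stab} holds with $\Lambda=\Lambda(d)$ for equispaced knots and a uniform grid of sites with at least $d+1$ points per cell in each direction.

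For $S\in V$ put $r_i=S(x_i)-Q_i$. Given a target $E$, the MEWLS problem is
\begin{equation}
\label{mewls}
\begin{array}{ll}
\text{maximize} & \displaystyle H(w)=-\sum_i w_i\log w_i \quad\text{over } S\in V,\ w\ge0,\\[.35cm]
\text{subject to} & \displaystyle \sum_i w_i=1,\qquad \sum_i w_i|r_i|^2=E.
\end{array}
\end{equation}
Define
$$
Z(S,\mu)=\sum_i e^{-\mu|r_i|^2},\qquad w_i(S,\mu)=e^{-\mu|r_i|^2}/Z(S,\mu).
$$
The Lagrange conditions derived in \cite{ABI25} are
\begin{subequations}
\label{sys}
\begin{align}
&\textstyle\sum_i w_iB_j(x_i)\,r_i=0\quad\text{for all } j, \label{sysa}\\
&\textstyle\sum_i w_i(S,\mu)|r_i|^2=E, \label{sysb}\\
&w=w(S,\mu). \label{sysc}
\end{align}
\end{subequations}
The Gauss--Seidel iteration of \cite{ABI25} solves these in turn for $S$, $\mu$ and $w$. At $\mu=0$ the weights are uniform and the solution is the OLS spline $S_\uw$, with MSE $E_\uw$. Throughout, we write
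$$
\mu=\frac1{2\tau^2},\qquad \varphi(t)=e^{-|t|^2/2},
$$
and call $\tau$ the scale.

We now describe the data. Let $F:\Omega\to\RR^s$ be the surface to be recovered. The gross errors $Y_1,\dots,Y_m$ are independent, and $Y_i$ has law $\nu_{x_i}$, where
$$
\nu_x=\alpha(x)\,\delta_0+(1-\alpha(x))\,\lambda_x,\qquad \alpha(x)\ge1-\eps .
$$
Here $\delta_0$ is the unit mass at the origin, and $\lambda_x$ is a probability measure on $\RR^s\setminus\{0\}$. Thus $\eps$ bounds the proportion of outliers. We consider two types of contamination:
\begin{itemize}
\item[(A)] $\eps<1/2$, and $\lambda_x$ is arbitrary;
\item[(B)] $\eps<1$, $s=1$, and $\lambda_x$ has a density that is nondecreasing on $(-\infty,0)$ and nonincreasing on $(0,\infty)$.
\end{itemize}
Neither type requires symmetry or finite moments. We also allow noise and approximation error of size $\eta\ge0$, and a set $\mathcal O$ of indices at which $Q_i$ is arbitrary:
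\begin{equation}
\label{data}
\begin{array}{l}
|Q_i-F(x_i)-Y_i|\le\eta \ \text{ for } i\notin\mathcal O,\qquad \#(\mathcal O\cap I_K)\le\kappa N \ \text{ for all } K,\\[.15cm]
\sup_\Omega|S^*-F|\le\eta \ \text{ for some } S^*\in V.
\end{array}
\end{equation}
The noise, the set $\mathcal O$ and the values on it may be chosen with knowledge of the $Y_i$. The constant $\kappa$ is fixed in Theorem \ref{main}.

The pointwise counterpart of $Z$, in units of $\tau$, is
$$
p_{x,\tau}(t)=\int\varphi(t-y/\tau)\,d\nu_x(y),\qquad t\in\RR^s.
$$
We set
\begin{equation}
\label{Rgamma}
R=(1-\eps)^{-1/2},\qquad
\gamma=\begin{cases}(1-2\eps)/64 & \text{for type (A)},\\ (1-\eps)\,\varphi(R+1)/2 & \text{for type (B)},\end{cases}
\end{equation}
and measure the variation of the contamination across the mesh by
$$
\omega=\sup\big\{|p_{x,\tau}(t)-p_{x',\tau}(t)| : \ \tau>0,\ |t|\le R+1,\ x,x'\in\operatorname{supp}B_j \text{ for some } j\big\}.
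$$
If $\nu_x$ does not depend on $x$, then $\omega=0$ on every mesh. More generally, continuity is enough to make $\omega$ small.

\begin{lemma}
\label{lem_osc}
If $\alpha$ is continuous and $x\mapsto\lambda_x$ is weakly continuous on $\Omega$, then $\omega\to0$ as the largest cell diameter tends to zero.
\end{lemma}
\begin{proof}
The measures $\lambda_x$ form a weakly compact family on $\RR^s\setminus\{0\}$. By Prokhorov's theorem they are concentrated, up to a uniformly small mass, on a compact annulus. For $y$ in such an annulus, $\varphi(t-y/\tau)$ extends continuously to $\tau\in[0,\infty]$. Hence $(x,\tau,t)\mapsto p_{x,\tau}(t)$ extends continuously to the compact set $\Omega\times[0,\infty]\times\{|t|\le R+1\}$, and is uniformly continuous there.
\end{proof}

\section{Algorithmic aspects and theoretical results}
\label{sec_results}

Algorithm \ref{alg} performs one linear solve per continuation step and reduces the scale geometrically. Each step is a Gauss--Seidel sweep for \eqref{sys}, with the target $E$ chosen so that $1/(2\tau_k^2)$ solves \eqref{sysb}. Apart from the initialization and the stopping test, this is the reweighting scheme of \cite{MDK23}. The test, which is in the spirit of Lepski's principle \cite{Le90}, ends the continuation when a control point moves by more than the current scale.

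\begin{algorithm}
\caption{Entropy continuation with step $\theta\in(0,1)$ and tolerance $\tol>0$}
\label{alg}
\begin{algorithmic}[1]
\State $S^{(0)}\gets S_\uw$, \quad $\tau_0\gets\theta^{-1}\max_i|S_\uw(x_i)-Q_i|$
\For{$k=0,1,2,\dots$}
\State \textbf{if} $\tau_k\le\tol$ \textbf{then return} $S^{(k)}$
\State $S^{(k+1)}\gets$ solution of \eqref{sysa} with the weights $w\big(S^{(k)},1/(2\tau_k^2)\big)$
\State \textbf{if} $\|S^{(k+1)}-S^{(k)}\|>\tau_k$ \textbf{then return} $S^{(k)}$
\State $\tau_{k+1}\gets(1-\theta)\tau_k$
\EndFor
\end{algorithmic}
\end{algorithm}

Let $\mathcal I=\{i\notin\mathcal O : Y_i=0\}$ be the set of inliers, and let $S_{\rm in}$ be the OLS fit of the inliers alone. The amount of outliers lying within a distance of order $\tau$ from the surface is measured by
$$
\zeta(\tau)=\max_K\frac1N\sum_{i\in I_K\setminus\mathcal I}\exp\Big(-\frac{|Q_i-F(x_i)|^2}{8\tau^2}\Big).
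$$

\begin{theorem}
\label{main}
Assume \eqref{stab}, and let the contamination be of type {\rm(A)} or {\rm(B)}. There are positive constants $\kappa$ and $C_*$, depending only on $d$, $s$, $\Lambda$, $\eps$ and the type, such that the following holds if $\omega\le\kappa$. With probability at least $1-C_*ne^{-N/C_*}$, and with probability one if $\eps=0$, every dataset satisfying \eqref{data} has the properties below. Here $\tau$ ranges over all positive scales $\tau\ge\tau_*:=\eta/\kappa$.
\begin{itemize}
\item[(a)] $Z(\cdot,\mu)$ has a unique global maximizer $S_\tau\in V$. It depends analytically on $\mu$, up to and including $\mu=0$, where it equals $S_\uw$. Moreover,
$$
\sup_\Omega|S_\tau-F|\le(R+2)\,\tau.
$$
\item[(b)] Suppose that the OLS residuals do not all have the same modulus. Then the weighted MSE $E(\mu)$ of $S_\tau$ satisfies
$$
E(0)=E_\uw,\qquad E'(\mu)<0,\qquad E(\mu)\le2\tau^2\log(1/\gamma),
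$$
and $(S_\tau,w(S_\tau,\mu))$ is the unique global solution of \eqref{mewls} for $E=E(\mu)$.
\item[(c)] Under the assumption in {\rm(b)}, the Gauss--Seidel iteration linearized at any of these solutions has spectral radius at most $1-\gamma$.
\item[(d)] $\|S_\tau-S_{\rm in}\|\le C_*\big(\eta^3/\tau^2+\tau\,\zeta(\tau)\big)$.
\item[(e)] If $\theta\le\kappa$, Algorithm \ref{alg} stops after at most $2+\theta^{-1}\log^+(\tau_0/\tol)$ linear solves, and its output $\widehat S$ satisfies
$$
\sup_\Omega|\widehat S-F|\le\big(2R+5+\theta^{-1}\big)\max(\eta/\kappa,\tol).
$$
\end{itemize}
\end{theorem}

The assumption in (b) is that of the local theorem in \cite{ABI25}. By (a) and (b), the local branch found there continues, without turning points or bifurcations, until $E=O(\eta^2)$, where the error is $O(\eta)$. No method can guarantee $o(\eta)$, since the noise may be a constant shift. If $\eta=0$, the branch covers the whole interval $0<E\le E_\uw$ and converges to $F$. The probability bound is effective once $N$ is a large multiple of $\log n$.

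The proof occupies the next three subsections.

\subsection{The problem at a single point}

\begin{lemma}
\label{lem_mode}
For either type of contamination, every $x\in\Omega$ and every $\tau>0$, the function $p=p_{x,\tau}$ has a maximizer $t$ such that
\begin{equation}
\label{gap}
|t|\le R,\qquad p(t)-p(t+v)\ge\gamma\min(|v|^2,1)\quad\text{for all } v\in\RR^s.
\end{equation}
\end{lemma}

For type (B), this is a quantitative form of Ibragimov's theorem \cite{Ib56} that Gaussian smoothing preserves unimodality. For type (A), $p$ may have many local maxima.

\begin{proof}
Both types are invariant under dilation of $\nu_x$, so we may take $\tau=1$.

\smallskip
\emph{Type (A).} We first prove the following claim. Let $p=a\varphi+q$ with $q=\int\varphi(\cdot-y)\,d\lambda(y)$, where $\lambda$ is any positive measure of mass $b<a$. Then $p$ has a unique global maximizer $t$, and
\begin{equation}
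\label{hess}
|t|<1,\qquad -\nabla^2p(t)\succeq(a-b)I.
\end{equation}
We may assume $b>0$. Let $\chi(r)=re^{-r^2/2}$, which increases on $[0,1]$ and decreases on $[1,\infty)$. We have
$$
|\nabla\varphi(z)|=\chi(|z|),\qquad -\nabla^2\varphi(z)=\varphi(z)(I-zz^\top)\succeq\chi'(|z|)I.
$$
Define $\Phi$ on $[0,\chi(1)]$ by $\Phi(\chi(r))=\chi'(r)$ for $0\le r\le1$. Since $\Phi'(\chi(r))=-r\big(1+2/(1-r^2)\big)$, the function $\Phi$ is decreasing and concave. Also $\Phi\ge0$ and $\Phi(0)=1$. Furthermore,
\begin{equation}
\label{skew}
\chi'(r)\ge-\Phi(\chi(r))\qquad\text{for all } r\ge0.
\end{equation}
This is clear for $r\le1$. For $r>1$, take $\bar r\in(0,1)$ with $\chi(\bar r)=\chi(r)$. Then $\log r^2-\log\bar r^2=r^2-\bar r^2$, so the logarithmic mean of $r^2$ and $\bar r^2$ is $1$, and their geometric mean $r\bar r$ is less than $1$. Hence $r-1/r<1/\bar r-\bar r$. This gives \eqref{skew}, because $\chi'(r)/\chi(r)=1/r-r$.

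Let $t$ be a critical point of $p$ with $|t|\le1$, and put $\xi=b^{-1}\int\chi(|t-y|)\,d\lambda(y)$. The equation $\nabla p(t)=0$ implies $a\chi(|t|)\le b\xi$. By \eqref{skew}, Jensen's inequality, and the monotonicity and concavity of $\Phi$, the least eigenvalue of $-\nabla^2p(t)$ is at least
$$
a\Phi(\chi(|t|))-\int\Phi(\chi(|t-y|))\,d\lambda(y)\ \ge\ a\Phi(b\xi/a)-b\Phi(\xi)\ \ge\ (a-b)\Phi(0)=a-b.
$$
On the unit sphere, $t\cdot\nabla p(t)\le-(a-b)\chi(1)<0$. Thus $-\nabla p$ has Brouwer degree $1$ on the unit ball, and each of its zeros there has index $+1$. It follows that the ball contains exactly one critical point.

Since $p$ vanishes at infinity, it has global maximizers. Let $t$ be one of them; we show that $|t|<1$. Put $\bar y=q(t)^{-1}\int y\,\varphi(t-y)\,d\lambda(y)$ and $\bar b=q(t)/\varphi(t-\bar y)$. By Jensen's inequality,
$$
q(t+v)\ge q(t)\,e^{-v\cdot(t-\bar y)-|v|^2/2}=\bar b\,\varphi(t+v-\bar y).
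$$
The choice $v=\bar y-t$ gives $\bar b\le b$. The function $\tilde p=a\varphi+\bar b\,\varphi(\cdot-\bar y)$ lies below $p$ and agrees with it at $t$, so $t$ also maximizes $\tilde p$. From
$$
0\le\tilde p(t)-\tilde p(\bar y-t)=(a-\bar b)\big(\varphi(t)-\varphi(t-\bar y)\big)
$$
we get $|t|\le|t-\bar y|$. From $\nabla\tilde p(t)=0$ we get $a\chi(|t|)=\bar b\,\chi(|t-\bar y|)$. If $|t|\ge1$, these two facts contradict $\bar b<a$. The claim is proved.

To obtain \eqref{gap}, let $\beta=1/2-\eps$, so that $p=p_{x,1}$ has $a-b\ge2\beta$. Let $t$ be its maximizer, fix $v\ne0$, and let $h$ be the translate of $\varphi$ centered at $t+v+v/|v|$. Since $\chi(2)>1/4$,
$$
D:=h(t+v)-h(t)=\int_1^{1+|v|}\chi(r)\,dr\quad\text{satisfies}\quad \tfrac14\min(|v|,1)\le D\le1.
$$
For $0\le\vartheta\le\beta$ the claim applies to $p+\vartheta h$. Its maximizer $t_\vartheta$ is continuous in $\vartheta$ by uniqueness, and smooth by the implicit function theorem. By \eqref{hess}, the maximum value $U(\vartheta)$ satisfies
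$$
U'=h(t_\vartheta),\qquad U''=\nabla h^\top\big(-\nabla^2(p+\vartheta h)\big)^{-1}\nabla h\,\big|_{t_\vartheta}\le1/\beta.
$$
Therefore $p(t+v)+\vartheta h(t+v)\le U(\vartheta)\le p(t)+\vartheta h(t)+\vartheta^2/(2\beta)$. Taking $\vartheta=\beta D$ gives $p(t)-p(t+v)\ge\beta D^2/2$, which implies \eqref{gap}.

\smallskip
\emph{Type (B).} By Khinchine's representation \cite{DJ88}, $\lambda_x$ is a mixture of uniform distributions on intervals with endpoints $0$ and $z\neq0$. Let $\pi$ be the mixing law and $\alpha=\alpha(x)$. Then
$$
\frac{p'(t)}{\varphi(t)}=-\alpha t+(1-\alpha)\int\frac{1-e^{tz-z^2/2}}{z}\,d\pi(z).
$$
The integrand decreases in $t$. For $t>0$ it is positive only if $z>2t$, and is then less than $1/(2t)$. Hence $p'(R)<0$ and, by reflection, $p'(-R)>0$. So $p'$ has a zero $t\in(-R,R)$, and by monotonicity
$$
\operatorname{sign}(v)\,p'(t+v)\le-\alpha|v|\,\varphi(t+v)\qquad\text{for all } v.
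$$
Integrating, and using $\varphi(t+v)\ge\varphi(R+1)$ for $|v|\le1$, gives \eqref{gap}.
\end{proof}

\subsection{From a single point to the spline space}

From now on, $c$, $C$ and the constants in $O(\cdot)$ depend only on $d$, $s$ and $\Lambda$, unless stated otherwise. We need a standard bound for band matrices (see \cite{DMS84}).

\begin{lemma}
\label{lem_band}
Let $X=(X_{jl})$ be a symmetric matrix with spectrum in $[a,b]$, $a>0$, such that $X_{jl}=0$ for $|j-l|_\infty>d$. Then $\|X^{-1}\|$ is bounded in terms of $a$, $b$ and $d$.
\end{lemma}
\begin{proof}
We have $X^{-1}=b^{-1}\sum_{k\ge0}(I-X/b)^k$. A row of $(I-X/b)^k$ has at most $(2kd+1)^2$ nonzero entries and Euclidean norm at most $(1-a/b)^k$. Its absolute sum is thus at most $(2kd+1)(1-a/b)^k$, which is summable in $k$.
\end{proof}

Let $M^K_{jl}=N^{-1}\sum_{i\in I_K}B_j(x_i)B_l(x_i)$ and $M=\sum_KM^K$. By \eqref{stab}, the spectrum of $M$ lies in $[\Lambda^{-1}(d+1)^{-2},(d+1)^2]$, so $\|M^{-1}\|\le C$.

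Given $z_1,\dots,z_m\in\RR^s$, define for $f\in V$
$$
G_K(f)=\frac1N\sum_{i\in I_K}\varphi(f(x_i)-z_i),\qquad G=\sum_KG_K,\qquad A(f)=-\nabla^2G(f),
$$
with derivatives taken in the control points. Let $T(f)$ be the least-squares fit of the $z_i$ with weights $\varphi(f(x_i)-z_i)$. Its normal equations read
\begin{equation}
\label{irls}
T(f)=f+W(f)^{-1}\nabla G(f),\qquad W(f)_{jl}=\frac1N\sum_iB_j(x_i)B_l(x_i)\,\varphi(f(x_i)-z_i).
\end{equation}

\begin{proposition}
\label{prop}
Assume \eqref{stab}. There are $c_0,c_1\in(0,1]$, depending only on $d$, $s$ and $\Lambda$, with the following property. Let $0<\gamma\le1/3$, $R\ge0$, $0<\delta\le c_0\gamma^3$ and $\rho=c_1\gamma^2$. For each $x\in\Omega$ let $p_x$ be the convolution of $\varphi$ with a probability measure, and suppose that:
\begin{itemize}
\item[(i)] $p_x$ satisfies \eqref{gap} at a point $t_x$;
\item[(ii)] $|p_x(t)-p_{x'}(t)|\le\delta^3$ whenever $|t|\le R+1$ and $x,x'$ lie in the support of one B-spline;
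\item[(iii)] for all $K$, all $j,l\in J_K$ and all $f\in V$,
$$
\Big|\frac1N\sum_{i\in I_K}B_j(x_i)B_l(x_i)\big[\varphi(f(x_i)-z_i)-p_{x_i}(f(x_i))\big]\Big|\le\delta^3.
$$
\end{itemize}
Then $G$ has a unique global maximizer $\hat f$, and
\begin{gather}
\|\hat f\|\le R+\rho,\qquad G(\hat f)\ge\gamma m/N,\qquad \|A(\hat f)^{-1}\|\le C/\gamma, \label{bounds}\\
\|T(f)-\hat f\|\le(1-\gamma)\|f-\hat f\|\qquad\text{whenever } \|f-\hat f\|\le\rho. \label{contr}
\end{gather}
\end{proposition}

\begin{proof}
The constants $c_1$ and $c_2$ (the latter appears in Step 4) are chosen small first. Then $c_0$ is chosen small in terms of them.

\smallskip
\emph{Step 1: freezing the coefficients.} For each $l$, fix a point in the support of $B_l$, and let $\bar p_l$ and $\bar t_l$ be the corresponding $p_x$ and $t_x$. Put $a_l=\bar p_l(\bar t_l)$ and $\Gamma_l=-\nabla^2\bar p_l(\bar t_l)$. By (i) and the inequality $-\nabla^2\varphi\preceq\varphi I$,
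\begin{equation}
\label{Gamma}
2\gamma I\preceq\Gamma_l\preceq a_lI\preceq I.
\end{equation}
For $x$ in the support of $B_l$, (i) and (ii) give
$$
\gamma\min(|t_x-\bar t_l|^2,1)\le p_x(t_x)-p_x(\bar t_l)\le2\delta^3\le\gamma\delta^2,
$$
so that $|t_x-\bar t_l|\le\delta$. Hence the spline $f^\circ=\sum_l\bar t_lB_l$ satisfies $\|f^\circ\|\le R$ and $|f^\circ(x)-t_x|\le\delta$ on $\Omega$.

Suppose that a function on $\RR^s$ has third derivatives $O(1)$ and is bounded by $\delta^3$ on a ball of radius $\delta$. Taylor's formula at opposite points of the boundary shows that its gradient and Hessian at the center are $O(\delta)$. We apply this to $p_x-\bar p_l$ at $\bar t_l$. We also apply it to the sum in (iii) with $f$ replaced by $f+v$, regarded as a function of the constant $v\in\RR^s$. If $\|f-f^\circ\|_K\le r$, then $|f(x)-\bar t_{l'}|\le r+2\delta$ for $x\in K$ and $l'\in J_K$. We conclude that, for $k=0,1,2$ and $j,l,l'\in J_K$,
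\begin{equation}
\label{freeze}
\frac1N\sum_{i\in I_K}B_j(x_i)B_l(x_i)\,\nabla^k\varphi(f(x_i)-z_i)=M^K_{jl}\,\nabla^k\bar p_{l'}(\bar t_{l'})+O(r+\delta).
\end{equation}
Since $\sum_lB_l=1$ and $\nabla\bar p_{l'}(\bar t_{l'})=0$, this gives $\nabla G_K(f)=O(r+\delta)$. Each row of $A$ and $W$ involves a bounded number of cells and columns. Hence, for $\|f-f^\circ\|\le r$,
\begin{equation}
\label{frozen}
\begin{array}{c}
\nabla G(f)=O(r+\delta),\\[.1cm]
A(f)=M\diag(\Gamma_l)+O(r+\delta),\qquad W(f)=M\diag(a_l)+O(r+\delta).
\end{array}
\end{equation}

\smallskip
\emph{Step 2: a critical point.} Let $\Psi(f)=f+M^{-1}\nabla G(f)$. By \eqref{frozen}, $\|\Psi(f^\circ)-f^\circ\|\le C_1\delta$ for some $C_1=O(1)$. On the ball of radius $r=C_1\delta/\gamma$ about $f^\circ$, the derivative of $\Psi$ is $\diag(I-\Gamma_l)+O(\delta/\gamma)$. By \eqref{Gamma}, its norm is at most $1-\gamma$. Thus $\Psi$ is a contraction of this ball into itself, and its fixed point $\hat f$ satisfies
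\begin{equation}
\label{near}
\nabla G(\hat f)=0,\qquad \|\hat f-f^\circ\|\le C_1\delta/\gamma\le\rho.
\end{equation}
This gives the first bound in \eqref{bounds}. For the second, sum \eqref{freeze} with $k=0$ over $j$ and $l$ to get $G_K(\hat f)\ge2\gamma\,\#I_K/N-C\delta/\gamma\ge\gamma\,\#I_K/N$. The third follows from $A(\hat f)=M(I-\Psi'(\hat f))$.

\smallskip
\emph{Step 3: contraction of $T$.} Let $\|f-\hat f\|\le\rho$, and let $\bar A$ be the average of $A$ on the segment from $\hat f$ to $f$. By \eqref{irls},
$$
T(f)-\hat f=\big(I-W(f)^{-1}\bar A\big)(f-\hat f).
$$
From \eqref{frozen} with $r=2\rho$ and from \eqref{Gamma}, we obtain $\|W(f)^{-1}\|\le C/\gamma$ and $\bar A=W(f)\diag(\Gamma_l/a_l)+O(\rho)$. Hence
$$
I-W(f)^{-1}\bar A=\diag(I-\Gamma_l/a_l)+O(\rho/\gamma).
$$
The norm of this matrix is at most $1-2\gamma+Cc_1\gamma\le1-\gamma$, which proves \eqref{contr}.

\smallskip
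\emph{Step 4: global optimality.} Let $g\in V\setminus\{0\}$ and $\sigma=c_2\gamma$. Define $\tilde g_j=g_j$ if $|g_j|\le\sigma$, and $\tilde g_j=0$ otherwise. Since $\nabla G(\hat f)\cdot\tilde g=0$,
$$
G(\hat f+g)-G(\hat f)=\sum_K\Delta_K,\qquad \Delta_K=G_K(\hat f+g)-G_K(\hat f)-\nabla G_K(\hat f)\cdot\tilde g.
$$
If $\|g\|_K=0$, then $\Delta_K=0$. It suffices to show that $\Delta_K<0$ in every other cell.

Suppose that $0<\|g\|_K\le\sigma$, so that $\tilde g=g$ on $K$. Fix $l'\in J_K$. By \eqref{freeze}, \eqref{Gamma} and \eqref{stab}, on the segment from $\hat f$ to $\hat f+g$ we have
$$
-\nabla^2G_K[g,g]=\frac1N\sum_{i\in I_K}g(x_i)^\top\Gamma_{l'}\,g(x_i)+O(\sigma+\delta/\gamma)\|g\|_K^2\ge\frac\gamma\Lambda\|g\|_K^2.
$$
Taylor's formula gives $\Delta_K<0$.

Suppose now that $\|g\|_K>\sigma$. For $x\in K$ put $e(x)=\hat f(x)-t_x$, which is $O(\delta/\gamma)$ by \eqref{near}. Since $\nabla p_x(t_x)=0$, we have $p_x(\hat f(x))\ge p_x(t_x)-C|e(x)|^2$. By (i),
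$$
p_x(\hat f(x)+g(x))\le p_x(t_x)-\gamma\Big(\tfrac12\min(|g(x)|^2,1)-|e(x)|^2\Big).
$$
Moreover, $\min(|g(x)|,1)\ge\sigma|g(x)|/\|g\|_K$ on $K$. We sum these inequalities over the sites of $K$ and use \eqref{stab}. By (iii), summed over $j$ and $l$, the sums of the $p_{x_i}$ may be replaced by $G_K$ with error $O(\delta^3)$. Finally, $|\nabla G_K(\hat f)\cdot\tilde g|\le C\sigma\delta/\gamma$; this is where the truncation is needed. Altogether,
$$
\Delta_K\le-\frac{\gamma\sigma^2}{2\Lambda}+C\Big(\frac{\delta^2}{\gamma^2}+\delta^3+\frac{\sigma\delta}\gamma\Big)\le\gamma^3\Big(-\frac{c_2^2}{2\Lambda}+Cc_0\Big)<0. \qedhere
$$
\end{proof}

\subsection{Proof of Theorem \ref{main}}

Take $R$ and $\gamma$ from \eqref{Rgamma}, and note that $\gamma\le1/3$. Put $\delta=c_0\gamma^3$ and $\kappa=\delta^3/4$, where $c_0$ is decreased if necessary in the proofs of (d) and (e).

\smallskip
\emph{The random event.} We claim that, with the stated probability,
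\begin{equation}
\label{event}
\Big|\frac1N\sum_{i\in I_K}B_j(x_i)B_l(x_i)\big[\varphi(f(x_i)-Y_i/\tau)-p_{x_i,\tau}(f(x_i))\big]\Big|\le\kappa
\end{equation}
simultaneously for all $K$, all $j,l\in J_K$, all $f\in V$ and all $\tau>0$. If $\eps=0$, the left side vanishes. In general, fix $K$, $j$ and $l$, and write
$$
\varphi(f(x)-y/\tau)=\int_0^1\mathbf 1\big\{|\tau f(x)-y|^2+2\tau^2\log\xi<0\big\}\,d\xi.
$$
The left side of \eqref{event} is therefore at most
$$
X=\sup_{\mathcal T}\Big|\frac1N\sum_{i\in I_K}B_j(x_i)B_l(x_i)\big[\mathbf 1_{\mathcal T}(x_i,Y_i)-\mathbb E\,\mathbf 1_{\mathcal T}(x_i,Y_i)\big]\Big|,
$$
where $\mathcal T$ runs over the negativity sets of polynomials of total degree at most $4d+2$ in $(x,y)$.

We use the following standard facts \cite{DGL96,BLM13}. The negativity sets of a function space of dimension $k$ cut out at most $(N+1)^k$ subsets of $N$ points. Symmetrization, which requires only independence, and the maximal inequality for finitely many Rademacher sums then give $\mathbb EX\le C\sqrt{\log(2N)/N}$. Changing one $Y_i$ changes $X$ by at most $1/N$, so the bounded differences inequality gives $\mathbb P(X>\mathbb EX+\kappa/2)\le e^{-\kappa^2N/2}$.

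Once $N$ is so large that $\mathbb EX\le\kappa/2$, a union bound shows that \eqref{event} fails with probability at most $(d+1)^4ne^{-\kappa^2N/2}$. For smaller $N$ the stated probability bound is vacuous if $C_*$ is large. The rest of the proof is deterministic and assumes \eqref{event}.

\smallskip
\emph{Proof of (a).} For $\tau\ge\tau_*$ put $z_i=(Q_i-S^*(x_i))/\tau$, so that $Z(S^*+\tau f,\mu)=N\,G(f)$. We apply Proposition \ref{prop} with $p_x=p_{x,\tau}$. Hypothesis (i) is Lemma \ref{lem_mode}, and (ii) follows from $\omega\le\kappa$. For $i\notin\mathcal O$ we have $|z_i-Y_i/\tau|\le2\eta/\tau\le2\kappa$. Since $\varphi$ is $1$-Lipschitz with values in $[0,1]$, replacing $Y_i/\tau$ by $z_i$ changes the sum in \eqref{event} by at most $3\kappa$. This gives (iii).

Thus $S_\tau=S^*+\tau\hat f$ is the unique maximizer of $Z(\cdot,\mu)$, its Hessian is nonsingular, and
\begin{equation}
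\label{dist}
\|S_\tau-S^*\|\le(R+1)\tau.
\end{equation}
The error bound follows because $\eta\le\tau$. A unique and locally bounded maximizer depends continuously on $\mu>0$, and the implicit function theorem makes the dependence analytic.

It remains to let $\mu\to0$. We have $Z(S_\tau,\mu)\ge Z(S_\uw,\mu)\ge m-\mu mE_\uw$, so each residual of $S_\tau$ satisfies $1-e^{-\mu|r_i|^2}\le\mu mE_\uw$. The residuals therefore stay bounded, and so does $S_\tau$ by \eqref{stab}. Passing to the limit in \eqref{sysa} gives $S_\tau\to S_\uw$. At $\mu=0$, the Jacobian with respect to $S$ of the equations $\sum_ie^{-\mu|r_i|^2}B_j(x_i)r_i=0$ is $NM$, so the implicit function theorem applies there too.

\smallskip
\emph{Proof of (b).} Let $L=\log Z$, and let $S'$ be the derivative of the branch with respect to $\mu$. Along the branch, $E=-L_\mu$ and $L_S=0$, whence $L_{S\mu}=-L_{SS}S'$. Since $L_{SS}\preceq0$,
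$$
E'(\mu)=-L_{\mu\mu}+L_{SS}[S',S']\le-L_{\mu\mu}=-\sum_iw_i\big(|r_i|^2-E\big)^2.
$$
If the last sum vanished, all residuals would have the same modulus. The weights would then be uniform and $S_\tau=S_\uw$, which is excluded. So $E'<0$.

Gibbs' inequality states that $H(w)\le\log Z(S,\mu)+\mu\sum_iw_i|r_i|^2$ for every probability vector $w$, with equality exactly when $w=w(S,\mu)$. Thus, for $\mu>0$, every feasible pair of \eqref{mewls} with $E=E(\mu)$ satisfies
$$
H(w)\le\log Z(S,\mu)+\mu E\le\log Z(S_\tau,\mu)+\mu E.
$$
By (a), equality holds exactly for $S=S_\tau$ and $w=w(S_\tau,\mu)$. For $\mu=0$, the maximal value $H=\log m$ forces uniform weights, and the constraint then forces $S=S_\uw$. Finally, \eqref{bounds} gives $\mu E=H(w)-\log Z\le\log m-\log(\gamma m)$.

\smallskip
\emph{Proof of (c).} Since $L_{\mu\mu}>0$, equation \eqref{sysb} determines $\mu$ locally as a smooth function of $S$. Perturb $S_\tau$ in the direction $g\in V$, and let $\dot w$ and $g^+$ be the resulting first variations of the weights and of the next iterate. Write $\langle a,b\rangle=\sum_iw_ia_ib_i$ and $\ell(g)_i=r_i\cdot g(x_i)$. Let $\mathcal U$ be the span of $\mathbf 1$ and $(|r_i|^2)_i$, and let $\Pi$ be the orthogonal projector onto $\mathcal U^\perp$ for this inner product.

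By \eqref{sysa}, $\ell(g)\perp\mathbf 1$. By \eqref{sysc}, $\dot w/w\in-2\mu\ell(g)+\mathcal U$. Differentiating the normalization and \eqref{sysb} gives $\dot w/w\perp\mathcal U$. Hence $\dot w/w=-2\mu\Pi\ell(g)$, and differentiating \eqref{sysa} yields
$$
\sum_iw_i\,h(x_i)\cdot g^+(x_i)=2\mu\,\langle\ell(h),\Pi\ell(g)\rangle\qquad\text{for all } h\in V.
$$
If $\mu$ is held fixed, the iteration is the map $T$, and the same identity holds with $\Pi$ omitted. Both linearizations are self-adjoint and nonnegative for the inner product on the left, and the first is dominated by the second. By \eqref{contr}, the second has spectral radius at most $1-\gamma$.

\smallskip
\emph{Proof of (d).} Let $f=0$ and $\tau\to0$ in \eqref{event}; the bracket becomes $\mathbf 1\{Y_i=0\}-\alpha(x_i)$. Since $1-\eps\ge2\gamma$, after removing $\mathcal O$ we obtain
\begin{equation}
\label{inl}
\frac1N\sum_{i\in\mathcal I\cap I_K}|f(x_i)|^2\ge\Big(\frac{2\gamma}\Lambda-C\kappa\Big)\|f\|_K^2\ge\frac\gamma\Lambda\|f\|_K^2\qquad\text{for all } f\in V.
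\end{equation}
In particular, $S_{\rm in}$ is well defined. In the rest of this part, constants may also depend on $\eps$.

Put $u_i=(S_\tau(x_i)-Q_i)/\tau=\hat f(x_i)-z_i$ and $\zeta=\zeta(\tau)\le1$. By (a), $|Q_i-F(x_i)|/\tau\le|u_i|+R+2$, so that
$$
|u_i|\,\varphi(u_i)\le e^{-|u_i|^2/4}\le C\exp\big(-|Q_i-F(x_i)|^2/(8\tau^2)\big).
$$
The normal equations therefore give
\begin{equation}
\label{inlnormal}
\frac1N\sum_{i\in\mathcal I}B_j(x_i)\,\varphi(u_i)\,u_i=O(\zeta)\qquad\text{for all } j.
\end{equation}
On $\mathcal I$ we have $|z_i|\le2\eta/\tau\le1$ and $\varphi(u_i)\ge e^{-(R+2)^2/2}$. By \eqref{inl}, Lemma \ref{lem_band} applies to the Gram matrix of the inliers, both with the weights $\varphi(u_i)$ and without them.

In the weighted case, \eqref{inlnormal} yields $\|\hat f\|\le C(\eta/\tau+\zeta)$, and the same bound follows for $|u_i|$ on $\mathcal I$. Since $|\varphi(u)u-u|\le|u|^3/2$, we may drop the factor $\varphi(u_i)$ in \eqref{inlnormal} at a cost $O(\eta^3/\tau^3+\zeta)$. The resulting left side is the unweighted Gram matrix applied to $(S_\tau-S_{\rm in})/\tau$, and (d) follows.

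\smallskip
\emph{Proof of (e).} We first bound the speed of the branch. Differentiating $\sum_iB_j(x_i)\nabla\varphi(u_i)=0$ with respect to $\tau$ gives
$$
\Big(A(\hat f)\,\frac{dS_\tau}{d\tau}\Big)_j=-\frac1N\sum_iB_j(x_i)\,\nabla^2\varphi(u_i)\,u_i.
$$
The function $u\mapsto\nabla^2\varphi(u)u$ is bounded, so $\|dS_\tau/d\tau\|\le C_2/\gamma$ with $C_2=O(1)$, by \eqref{bounds}. For small $c_0$ we have
\begin{equation}
\label{step}
\theta\,(C_2/\gamma+\rho)\le\gamma\rho\qquad\text{for all } \theta\le\kappa.
\end{equation}

Next, let $\tau\ge\max(\tau_0,\tau_*)$ be positive. We apply Proposition \ref{prop} a second time, with $z_i=(Q_i-S_\uw(x_i))/\tau$, $p_x=\varphi$ and $R=0$. Hypothesis (i) holds because $\gamma\le1/3<1-e^{-1/2}$, (ii) is trivial, and (iii) holds because $|z_i|\le\theta\le\delta^3$. Since the maximizer of $Z(\cdot,\mu)$ is unique, we obtain
\begin{equation}
\label{start}
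\|S_\tau-S_\uw\|\le\rho\tau.
\end{equation}

Let $\bar\tau=\max(\tau_*,\tol)$, and let $\bar k$ be the first index with $(1-\theta)^{\bar k}\tau_0\le\bar\tau$. We show by induction that $\|S^{(k)}-S_{\tau_k}\|\le\rho\tau_k$ for $k<\bar k$. The case $k=0$ is \eqref{start}. If the bound holds at $k$, then \eqref{contr} gives
\begin{equation}
\label{onestep}
\|S^{(k+1)}-S_{\tau_k}\|\le(1-\gamma)\rho\tau_k.
\end{equation}
The step has length at most $2\rho\tau_k\le\tau_k$, so it is accepted. If $k+1<\bar k$, the speed bound and \eqref{step} give
$$
\|S^{(k+1)}-S_{\tau_{k+1}}\|\le\big((1-\gamma)\rho+C_2\theta/\gamma\big)\tau_k\le\rho\tau_{k+1}.
$$

The algorithm therefore reaches $S^{(\bar k)}$, and $\|S^{(\bar k)}-S^*\|\le2(R+2)\bar\tau$. For $\bar k\ge1$ this follows from \eqref{onestep}, \eqref{dist} and $\tau_{\bar k-1}\le2\bar\tau$. For $\bar k=0$ it follows from \eqref{start} and \eqref{dist} at $\tau=\bar\tau$. All later accepted steps have total length at most $\sum_{k\ge\bar k}\tau_k\le\bar\tau/\theta$. Adding $\sup_\Omega|S^*-F|\le\bar\tau$ gives the error bound. The number of solves follows from $\tau_k\le e^{-k\theta}\tau_0$. \qed

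\section{Illustrative examples}
\label{sec_examples}

\subsection{The threshold one half is optimal}

Let $e\in\RR^s\setminus\{0\}$. The surface $F=0$ with $\nu_x=(\delta_0+\delta_e)/2$ and the surface $F=e$ with $\nu_x=(\delta_0+\delta_{-e})/2$ produce data with the same law. In both cases $\eta=\omega=0$, so no method can satisfy the conclusions of Theorem \ref{main} at $\eps=1/2$. The breakdown point of the continuation for slowly varying contamination is thus exactly $1/2$, for every degree and every $s$.

\subsection{Slow variation cannot be dropped}
\label{sec_counter}

The continuation can fail even if exact inliers form a strict majority at every site. Take $d=s=1$, a single cell, $F=0$ and $k=2000$. On each of the two horizontal edges of $\Omega$ place
\begin{itemize}
\item[-] at abscissa $0$: $k$ values equal to $0$;
\item[-] at abscissa $1/30$: $2k$ values equal to $0$ and $k$ values equal to $1$;
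\item[-] at abscissa $1$: $k+1$ values equal to $0$ and $k$ values equal to $4$.
\end{itemize}
Condition \eqref{stab} holds with $\Lambda=13$, and the normal equations of the two edges decouple. On one edge let $a$ and $z$ be the values of $S$ at $0$ and $1$, so that its value at $1/30$ is $b=(29a+z)/30$. With $\psi(r)=re^{-\mu r^2}$ and $P=k[\psi(1-b)-2\psi(b)]$, the equations are
\begin{equation}
\label{ex}
k\psi(a)=\tfrac{29}{30}P,\qquad \tfrac1{30}P+k[\psi(4-z)-\psi(z)]-\psi(z)=0.
\end{equation}
We show that, if $z=\max(2,4-\tau)$ and the first equation holds, then the left side of the second is positive.

Let $1\le\tau\le\infty$, so that $2\le z\le3$. We have $P>0$ for $b<0$ and $P<0$ for $b\ge1$. For $0\le b\le1/5$ we have $P\ge k(0.8e^{-1/2}-0.4)>0.08k$. If $a\le0$, then $b\le1/10$ and $P>0$, contradicting the first equation. So $a>0$ and $P>0$, which force $b<1$ and $a<1$. If $a\le1/10$, then $0<b\le1/5$ and $P>0.08k$. Otherwise $P\ge k\psi(a)\ge0.06k$. In both cases $P/30\ge4$. Moreover $\psi(z)\le3$, and $\psi(4-z)\ge\psi(z)$ because either $z=2$ or $4-z=\tau$ maximizes $\psi$. The left side is thus at least $1$.

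For $\tau<1$ we have $z/\tau>3$ and $|P|\le3k\tau\chi(1)$. The left side is then at least $\tau[k(0.9\chi(1)-\chi(3))-\chi(1)]>0$.

At $\mu=0$ the least-squares objective is convex, and the sign just found shows that the OLS fit has $z>2$. Hence $z>\max(2,4-\tau)$ along every continuous path of solutions of \eqref{sys} with $\mu\ge0$ that starts from OLS. No such path approaches $F$.

\subsection{Power-law weights fail on clutter}

Replace the exponential weights by $\varpi(r)=(1+\mu r^2)^{-k}$ with $k>0$. The values $k=1/2$, $1$ and $2$ correspond to the smoothed absolute value, Cauchy and Geman--McClure losses. Consider fitting a constant $t$ to the distribution
$$
\nu=\alpha\delta_0+(1-\alpha)\,\mathrm{Unif}[-1,5],
$$
which is of type (B). The normal equation is $\int(y-t)\varpi(y-t)\,d\nu(y)=0$. At $t=1$, for every $\mu\ge0$, its left side equals
$$
-\alpha\varpi(1)+\frac{1-\alpha}6\int_2^4r\,\varpi(r)\,dr\ \ge\ \varpi(1)\big(-\alpha+(1-\alpha)16^{-k}\big).
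$$
This is positive if $\alpha<1/(1+16^k)$. The continuation starts at the mean $2(1-\alpha)>1$, so it never passes below $1$. With the weights given by the maximum entropy principle, Lemma \ref{lem_mode} shows that it converges to $0$ for every $\alpha>0$.

\section{Applications to point clouds and images}
\label{sec_appl}

\subsection{A surface hidden in uniform clutter}

In the Franke experiment of \cite{ABI25}, the outliers are spread through the unit cube. Accordingly, let $F:\Omega\to[0,1]$ be continuous, and let each value be replaced, with probability $1-\alpha$, by a uniform number in $[0,1]$. Then $\lambda_x$ is uniform on $[-F(x),1-F(x)]$, so the contamination is of type (B). Also, $\omega$ is at most the largest oscillation of $F$ on the support of a B-spline. Theorem \ref{main} therefore applies on sufficiently fine meshes for every $\alpha>0$.

If $F\in C^{d+1}$, the inliers are exact and the knots have uniform spacing $h$, then $\eta=O(h^{d+1})$. With a small enough tolerance, Algorithm \ref{alg} attains this full approximation order in the maximum norm, with high probability, from $O(n\log n)$ gridded samples.

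If $a_0\le F\le1-a_0$ with $a_0>0$, the required number of samples is also polynomial in $1/\alpha$. To see this, let $[-a,b]$ be the support of $\lambda_x$ in units of $\tau$. The maximizer in Lemma \ref{lem_mode} solves
$$
\alpha t\,\varphi(t)=(1-\alpha)\,\frac{\varphi(t+a)-\varphi(t-b)}{a+b}.
$$
If $t\ge1$, then $2t<b-a$. Hence $a\ge a_0(a+b)\ge2a_0t$, and the equation gives $\alpha\le e^{-at}\le e^{-2a_0t^2}$. The case $t\le-1$ is symmetric. We may thus use $R^2=\max\{1,\log(1/\alpha)/(2a_0)\}$ in \eqref{Rgamma} and throughout the proof. Then $1/\gamma$ and $1/\kappa$ are bounded by constant multiples of powers of $1/\alpha$, with exponents depending on $a_0$.

\subsection{Images with thin cracks}

Cracks, such as those in the painting treated in \cite{ABI25}, are not independent from pixel to pixel. They are covered by taking $\eps=0$ and letting $\mathcal O$ be the set of damaged pixels. Then $\omega=0$ and Theorem \ref{main} is deterministic. It holds for any shape and color of the cracks, as long as at most $\kappa N$ pixels of each cell are damaged.

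Suppose, here or in the general model, that every outlier is at distance at least $\Delta$ from the surface, and that $\Delta/\eta$ is large. Then $\zeta(\tau)\le e^{-\Delta^2/(8\tau^2)}$, and part (d) with $\tau^2=\Delta^2/(24\log(\Delta/\eta))$ gives
$$
\|S_\tau-S_{\rm in}\|\le25\,C_*\,\eta\,(\eta/\Delta)^2\log(\Delta/\eta).
$$
At this point of the branch, MEWLS agrees with the OLS fit of the undamaged pixels to an accuracy much finer than the noise level.

\section{Conclusions}
\label{sec_concl}

For slowly varying contamination, continuation from ordinary least squares solves the maximum entropy problem globally and recovers the surface to the order of the noise. It tolerates any proportion of outliers below one half, and any proportion of unimodal clutter below one. The final MSE need not be supplied, since the stopping test of Algorithm \ref{alg} loses only a constant factor. The proofs extend to any number of variables, with changes only in the counts of cells and band entries and in the degree of the polynomials.

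Some limitations remain. The proof gives $\kappa=c\gamma^9$, where $c$ depends on the local conditioning of the B-spline basis. The theorem therefore identifies the thresholds and the dependence on the mesh, but it does not certify experiments of the size reported in \cite{ABI25}. The step $\theta$ must be small in terms of an upper bound on $\eps$, and nothing is claimed about the branch below the scale $\tau_*$. For adversarially placed outliers we have proved only that a positive fraction per cell, independent of the mesh, is tolerated. Section \ref{sec_counter} shows that this fraction can be smaller than one half, and its exact value is open.

\end{document}
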